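\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mL}{\mathcal{L}_\beta}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vd}{\boldsymbol{\Delta}}
\newcommand{\hw}{\hat{\boldsymbol{w}}}

\title{A Short Convergence Proof of the Relaxed Variable Splitting
Method for Learning Sparse Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed variable splitting method trains a sparse neural network by
combining gradient steps with thresholding. A theorem of Dinh and Xin states
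that, on a no-overlap ReLU network with Gaussian input, the method converges
sub-sequentially to a stationary point near the ground truth. We give a short,
self-contained proof which needs no Lipschitz estimate on the gradient. The
loss is a quadratic minus a convex function, which gives descent. The iterates
lie in one explicit convex cone, which keeps them away from both the origin and
the direction opposite to the ground truth. The proof also yields explicit
constants for the step size, the convergence rate and the error of the limit.

\medskip
\noindent\textbf{Keywords:} sparsification, variable splitting,
difference of convex functions
\end{abstract}

\section{Introduction}
Many weights of a trained neural network can be set to zero at little cost in
accuracy, and it is natural to produce these zeros during training. Dinh \& Xin
(2018) introduced the Relaxed Variable Splitting Method (RVSM) for this purpose
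\cite{DX}. It maintains a dense weight $\vw$, updated by gradient descent, and
a sparse copy $\vu$, updated by thresholding. Their main theorem concerns a
convolutional network with one hidden layer and non-overlapping patches. It
asserts descent of a Lagrangian, sub-sequential convergence to a stationary
point, an $O(1/\epsilon^2)$ iteration bound, and closeness of the limit to the
ground truth $\vw^*$.

The loss is not differentiable at the origin, and its gradient is not Lipschitz
nearby. Much of the proof in \cite{DX} deals with this obstacle, by confining
the iterates to an annulus and then establishing a Lipschitz bound there.

Our contribution: we prove the theorem without either step. The output of the
network is convex in the weight and the labels are non-negative, so the
singular part of the loss is \emph{concave} and can only help a gradient step.
What remains is to control the angle to $\vw^*$ and to keep the limit off the
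origin, and a single inequality does both. The proof is complete from the
definition of the network onward.

Section 2 discusses earlier work and Section 3 fixes notation. The theorem is
stated in Section 4 and proved in Section 5.

\section{Related Work}
For Gaussian input, the correlation of two ReLU units was computed by Cho \&
Saul (2009) \cite{Cho}, and population gradients by Tian (2017) \cite{Tian} and
Brutzkus \& Globerson (2017) \cite{BG}. Formula \eqref{grad} below is from
\cite{BG}; we include its derivation. Brutzkus \& Globerson proved that plain
gradient descent learns the no-overlap network, using the fact that each step
reduces the angle to $\vw^*$. Our cone is a form of this angle argument that
tolerates a perturbation.

The closest work is \cite{DX}, from which we keep two ideas. A small coupling
parameter lets the pull towards $\vw^*$ dominate the thresholding term, and at
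a stationary point the balance of these two terms bounds the angle. Later
convergence theorems for RVSM and its group-wise variant, by Xue \& Xin (2019)
\cite{Xue}, Lyu \& Sheen (2019) \cite{Lyu} and Dinh et al.\ (2020) \cite{DW},
assume a Lipschitz gradient and do not locate the limit relative to a ground
truth. The analysis for binarized activations in \cite{DX2} follows the same
plan as \cite{DX}, with normalized iterates. We know of no other proof of the
full theorem.

It is well known that descent needs only a one-sided bound on the objective.
See Bauschke et al.\ (2017) \cite{BBT} and Bolte et al.\ (2017) \cite{BSTV},
and see Khamaru \& Wainwright (2018) \cite{KW} for a smooth function minus a
convex one. Tholeti \& Kalyani (2019) used such bounds to choose step sizes for
ReLU networks \cite{TK}. This principle is not ours. We observe that it applies
to the present loss globally, and so replaces the Lipschitz analysis of
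\cite{DX}.

\section{Preliminaries}
\subsection{The No-overlap Network}
The input $\vx=(\vx_1,\dots,\vx_k)$ consists of $k$ independent standard
Gaussian vectors in $\mR^d$. With $\sigma(z)=\max(z,0)$, the output and the
population loss are
\[
N(\vx;\vw)=\frac1k\sum_{i=1}^k\sigma(\vw\cdot\vx_i),\qquad
f(\vw)=\mE\big[(N(\vx;\vw)-N(\vx;\vw^*))^2\big].
\]
As in \cite[Section 5.4]{DX}, the ground truth is normalized by $\|\vw^*\|=1$.
(For any other $\vw^*\neq0$, first divide all weights and the penalty parameter
$\lambda$ by $\|\vw^*\|$.) For $\vw\ne0$, let $\hw=\vw/\|\vw\|$, and let
$\theta(\vw)\in[0,\pi]$ be the angle between $\vw$ and $\vw^*$. Put
\[
A=\frac{k-1+\pi}{k\pi},\qquad\text{so that}\qquad \frac1k\le A\le1 .
\]

\subsection{The Relaxed Variable Splitting Method}
For $\lambda,\beta>0$, the Lagrangian is
\[
\mL(\vw,\vu)=f(\vw)+\lambda\|\vu\|_1+\frac\beta2\|\vw-\vu\|^2 .
\]
Its minimizer in $\vu$ is the soft thresholding $S(\vw)=S_{\lambda/\beta}(\vw)$,
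with entries $\operatorname{sgn}(w_i)\max(|w_i|-\lambda/\beta,0)$. The map $S$
is $1$-Lipschitz and moves each entry by at most $\lambda/\beta$. Hence
\begin{equation}\label{res}
\|\vw-S(\vw)\|\le\rho:=\lambda\sqrt d/\beta\qquad\text{for all }\vw .
\end{equation}
Starting from $\vw^0$ and $\vu^0=S(\vw^0)$, RVSM with step size $\eta>0$ is
\begin{equation}\label{rvsm}
\vu^{t+1}=S(\vw^t),\qquad
\vw^{t+1}=\vw^t-\eta\nabla f(\vw^t)-\eta\beta(\vw^t-\vv^t).
\end{equation}
The proofs in \cite{DX} take $\vv^t=\vu^{t+1}$, whereas the algorithm printed
there takes $\vv^t=\vu^t$. We treat both at once. With the convention
$\vw^{-1}=\vw^0$, in either case $\vv^t=S(\vw^s)$ for some $s\in\{t-1,t\}$. We
write $\vd^t=\vw^{t+1}-\vw^t$.

\section{Main Results}
The constant in the step size comes from the following description of the loss.

\begin{lem}[Structure of the loss]\label{loss}
The function $f(\vw)-\frac A2\|\vw\|^2$ is concave on $\mR^d$, and
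$f(\vw)\ge\frac A2(\|\vw\|-1)^2$. Away from the origin $f$ is continuously
differentiable, and with $\theta=\theta(\vw)$,
\begin{equation}\label{grad}
\nabla f(\vw)=A\vw-\frac{k-1+\sin\theta}{k\pi}\,\hw-\frac{\pi-\theta}{k\pi}\,\vw^* .
\end{equation}
\end{lem}

\begin{theorem}\label{main}
Let $k\ge1$ and let $L$ be any constant with $L\ge A$. Suppose that:
\begin{itemize}
\item[(a)] $\eta\le\frac1{\beta+L}$;
\item[(b)] $\vw^0\ne0$ and $\theta(\vw^0)\le\pi-\delta$, for some $\delta>0$;
\item[(c)] $\beta\le\frac{\delta\sin\delta}{k\pi}$ and
$\frac\lambda\beta<\frac1{\sqrt d}$.
\end{itemize}
Then the iteration \eqref{rvsm} is well defined, $\mL(\vw^t,\vu^t)$ is
non-increasing, and $(\vw^t,\vu^t)$ has a convergent subsequence. Every limit
point $(\bar\vw,\bar\vu)$ has $\bar\vw\ne0$ and $\bar\vu=S(\bar\vw)$. Moreover:
\begin{itemize}
\item[(i)] $0\in\partial_{\vu}\mL(\bar\vw,\bar\vu)$ and
$\nabla_{\vw}\mL(\bar\vw,\bar\vu)=0$;
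\item[(ii)] for each $\epsilon>0$, we have
$\|\nabla_{\vw}\mL(\vw^t,\vu^t)\|\le\epsilon$ for some
$t\le 16\,\mL(\vw^0,\vu^0)/(\eta\epsilon^2)$;
\item[(iii)] $\theta(\bar\vw)<\delta$ and
$\|\bar\vw-\vw^*\|\le k\pi\lambda\sqrt d<k\pi\beta$.
\end{itemize}
\end{theorem}

This is Theorem 1 of \cite{DX}, with explicit constants and with $k=1$ allowed.
There, $L$ is a global Lipschitz constant for $\nabla f$, constructed on an
annulus containing the iterates \cite[Section 5.1]{DX}. That constant satisfies
$L\ge A$, since it is at least the constant of \cite[Lemma 4]{DX}, which
exceeds $1$. In fact every Lipschitz constant of $\nabla f$ on an annulus is at
least $A$, because \eqref{grad} gives
$\nabla f(r\vw)-\nabla f(\vw)=A(r\vw-\vw)$ for $r>0$. Remark \ref{sharp} shows
that $A$ cannot be lowered in the theorem.

The proof has three steps. We place the iterates in a cone, show that the
Lagrangian decreases, and show that a point with a controlled angle and a small
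gradient is near $\vw^*$. The penalty enters mainly through \eqref{res}, so the
argument extends to other penalties once the bound on $\lambda/\beta$ is
adapted to their thresholds.

\begin{corollary}\label{cor}
Replace $\|\vu\|_1$ by $\|\vu\|_0$ and set $\rho=\sqrt{2d\lambda/\beta}$, or
replace it by the transformed-$\ell_1$ penalty
$\sum_i\frac{(a+1)|u_i|}{a+|u_i|}$, $a>0$, and set
$\rho=(1+\frac1a)\lambda\sqrt d/\beta$. Let $S(\vw)$ be any minimizer of
$\mL(\vw,\cdot)$, and take $\vv^t=\vu^{t+1}$. Assume (a)--(c), with $\rho<1$ in
place of $\lambda/\beta<1/\sqrt d$. Then the Lagrangian is non-increasing and
the iterates are bounded. At every limit point, $\bar\vu$ minimizes
$\mL(\bar\vw,\cdot)$, $\nabla_{\vw}\mL(\bar\vw,\bar\vu)=0$,
$\theta(\bar\vw)<\delta$ and $\|\bar\vw-\vw^*\|\le k\pi\beta\rho$.
\end{corollary}

\section{Proof of Main Results}
We assume (a)--(c). They imply $0<\delta<\pi$, $\rho<1$, $\beta<1/k\le A$ and
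$\eta(A+\beta)\le1$. The three steps are the following lemmas.

\begin{lem}[Norm and angle of the iterates]\label{cone}
For all $t\ge1$, we have $\|\vw^t\|\ge\eta\beta(1-\rho)$ and
$\theta(\vw^t)\le\pi-\delta$.
\end{lem}

\begin{lem}[Descent]\label{descent}
For all $t\ge0$, we have
$\mL(\vw^{t+1},\vu^{t+1})\le\mL(\vw^t,\vu^t)-\frac1{4\eta}\|\vd^t\|^2$.
\end{lem}

\begin{lem}[Error bound]\label{error}
Let $\vw\ne0$ satisfy $\theta(\vw)\le\pi-\delta$ and
$\gamma:=k\pi\|\nabla f(\vw)\|<\delta\sin\delta$. Then $\theta(\vw)<\delta$ and
$\|\vw-\vw^*\|\le\gamma$.
\end{lem}

\subsection{Proof of Lemma \ref{loss}}
The variables $\sigma(\vw\cdot\vx_i)$ are independent, with mean
$\|\vw\|/\sqrt{2\pi}$ and second moment $\|\vw\|^2/2$. So
$\mE[N(\vx;\vw)^2]=\frac A2\|\vw\|^2$, and
\[
f(\vw)=\frac A2\big(\|\vw\|^2+1\big)-h(\vw),\qquad
h(\vw):=2\,\mE[N(\vx;\vw)N(\vx;\vw^*)].
\]
The function $h$ is convex, since $N(\vx;\cdot)$ is convex and
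$N(\vx;\vw^*)\ge0$. By Cauchy--Schwarz, $h(\vw)\le A\|\vw\|$. This proves the
first two claims.

For $\vw\neq0$, dominated convergence gives
$\nabla h(\vw)=\frac2{k^2}\sum_{i,j}
\mE[\vx_i\mathbf 1_{\{\vw\cdot\vx_i>0\}}\sigma(\vw^*\cdot\vx_j)]$.
Each term with $i\ne j$ equals $\hw/(2\pi)$, by independence. For $i=j$, the
components orthogonal to both $\vw$ and $\vw^*$ average to zero. In a plane
where $\vw^*=(1,0)$ and $\hw=(\cos\theta,\sin\theta)$ (add a dummy coordinate
if $d=1$), polar coordinates evaluate the term as
\[
\frac1\pi\int_{\theta-\pi/2}^{\pi/2}(\cos\psi,\sin\psi)\cos\psi\,d\psi
=\frac{(\pi-\theta)\,\vw^*+\sin\theta\;\hw}{2\pi}.
\]
Summing the terms gives \eqref{grad}, which is continuous for $\vw\ne0$. \qed

\subsection{Proof of Lemma \ref{cone}}
Define
\[
\varphi(\vw)=\sin\delta\,(\vw\cdot\vw^*)+\cos\delta\,\|\vw-(\vw\cdot\vw^*)\vw^*\|.
\]
This function is $1$-Lipschitz, by Cauchy--Schwarz. For $\vw\ne0$ it equals
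$\|\vw\|\sin(\theta(\vw)+\delta)$, so $\varphi(\vw)\ge0$ exactly when
$\theta(\vw)\le\pi-\delta$. Consider the convex cone
\[
\mC=\{\,p\vw^0+q\vw^*+\ve\;:\;p,q\ge0,\ \|\ve\|\le\rho\,q\sin\delta\,\}.
\]
Since $\varphi(\vw^0)\ge0$, its elements satisfy
\begin{equation}\label{key}
\varphi(p\vw^0+q\vw^*+\ve)\ge p\,\varphi(\vw^0)+q\sin\delta-\|\ve\|
\ge(1-\rho)\,q\sin\delta .
\end{equation}
In particular, every non-zero element of $\mC$ has angle at most $\pi-\delta$.

Suppose that $\vw^0,\dots,\vw^t$ are non-zero elements of $\mC$, as is true for
$t=0$. Put $\theta=\theta(\vw^t)$. By \eqref{rvsm} and \eqref{grad},
\[
\vw^{t+1}=\Big(1-\eta(A+\beta)+\eta\,\frac{k-1+\sin\theta}{k\pi\|\vw^t\|}\Big)\vw^t
+\eta\beta\,\vw^s+(q\vw^*+\ve),
\]
where $q=\eta\frac{\pi-\theta}{k\pi}$ and $\ve=\eta\beta(S(\vw^s)-\vw^s)$. The
coefficient of $\vw^t$ is non-negative. Since $\pi-\theta\ge\delta$, condition
(c) gives $q\sin\delta\ge\eta\beta$, and then \eqref{res} gives
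$\|\ve\|\le\rho\,q\sin\delta$. Thus all three summands lie in $\mC$. Adding
their representations shows that $\vw^{t+1}\in\mC$, with a coefficient of
$\vw^*$ that is at least $q$. By \eqref{key},
\[
\|\vw^{t+1}\|\ge\varphi(\vw^{t+1})\ge\eta\beta(1-\rho)>0 ,
\]
which completes the induction. \qed

\subsection{Proof of Lemma \ref{descent}}
By Lemma \ref{loss}, the function
$\mL(\cdot,\vu^{t+1})-\frac{A+\beta}2\|\cdot\|^2$ is concave, so it lies below
its tangent plane at $\vw^t\ne0$. By \eqref{rvsm},
$\nabla_{\vw}\mL(\vw^t,\vu^{t+1})=\beta(\vv^t-\vu^{t+1})-\vd^t/\eta$. Hence
\begin{align*}
\mL(\vw^{t+1},\vu^{t+1})
&\le\mL(\vw^t,\vu^{t+1})+\beta(\vv^t-\vu^{t+1})\cdot\vd^t
-\Big(\frac1\eta-\frac{A+\beta}2\Big)\|\vd^t\|^2\\
&\le\Big[\mL(\vw^t,\vu^{t+1})+\frac\beta2\|\vv^t-\vu^{t+1}\|^2\Big]
-\Big(\frac1\eta-\frac A2-\beta\Big)\|\vd^t\|^2 .
\end{align*}
The square bracket is at most $\mL(\vw^t,\vu^t)$, because $\vu^{t+1}$ minimizes
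the $\beta$-strongly convex function $\mL(\vw^t,\cdot)$ and
$\vv^t\in\{\vu^t,\vu^{t+1}\}$. Finally, $\beta\le A$ gives
$\frac A2+\beta\le\frac34(A+\beta)\le\frac3{4\eta}$. \qed

\subsection{Proof of Lemma \ref{error}}
Put $\theta=\theta(\vw)$. Taking the component of \eqref{grad} orthogonal to
$\vw$, we get
\[
(\pi-\theta)\sin\theta\le\gamma<\delta\sin\delta .
\]
If $\delta\le\theta\le\pi-\delta$, the left side would be at least
$\delta\sin\delta$. So $\theta<\delta$. Together with $\theta\le\pi-\delta$,
this gives $\theta<\pi/2$, and therefore
$\theta\le\frac\pi2\sin\theta\le\gamma$. Now rearrange \eqref{grad} as
\[
(k-1+\pi)(\vw-\vw^*)=k\pi\nabla f(\vw)+(k-1+\sin\theta)(\hw-\vw^*)
-(\theta-\sin\theta)\,\vw^* .
\]
Since $\|\hw-\vw^*\|\le\theta$, the right side has norm at most
$\gamma+k\theta+\theta\le(k+2)\gamma\le(k-1+\pi)\gamma$. \qed

\subsection{Proof of Theorem \ref{main}}
The iteration is well defined by Lemma \ref{cone}, and the Lagrangian is
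non-increasing by Lemma \ref{descent}. Put $E=\mL(\vw^0,\vu^0)$. Since
$\mL(\vw,\vu)\ge f(\vw)\ge\frac A2(\|\vw\|-1)^2$, the sequence $\vw^t$ is
bounded, and so is $\vu^t=S(\vw^{t-1})$. Thus a convergent subsequence exists.
Summing Lemma \ref{descent} over $t$ gives
\begin{equation}\label{sum}
\sum_{t\ge0}\|\vd^t\|^2\le4\eta E .
\end{equation}
By \eqref{rvsm}, $\nabla_{\vw}\mL(\vw^t,\vu^t)=\beta(\vv^t-\vu^t)-\vd^t/\eta$.
Here $\beta\le1/\eta$ and
$\|\vv^t-\vu^t\|\le\|S(\vw^t)-S(\vw^{t-1})\|\le\|\vd^{t-1}\|$. Hence
\begin{equation}\label{rate}
\sum_{t\ge0}\|\nabla_{\vw}\mL(\vw^t,\vu^t)\|^2
\le\frac2{\eta^2}\sum_{t\ge0}\big(\|\vd^{t-1}\|^2+\|\vd^t\|^2\big)
\le\frac{16E}\eta ,
\end{equation}
which proves (ii).

Let $(\bar\vw,\bar\vu)$ be a limit point. By Lemma \ref{cone}, $\bar\vw\ne0$
and $\theta(\bar\vw)\le\pi-\delta$. By \eqref{sum},
$\|\vu^t-S(\vw^t)\|\le\|\vd^{t-1}\|\to0$. So $\bar\vu=S(\bar\vw)$, that is,
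$0\in\partial_{\vu}\mL(\bar\vw,\bar\vu)$. Since $\nabla f$ is continuous at
$\bar\vw$, \eqref{rate} gives $\nabla_{\vw}\mL(\bar\vw,\bar\vu)=0$. This proves
(i). Finally, (i), \eqref{res} and (c) give
\[
k\pi\|\nabla f(\bar\vw)\|=k\pi\beta\|\bar\vw-\bar\vu\|
\le k\pi\beta\rho<k\pi\beta\le\delta\sin\delta .
\]
As $\beta\rho=\lambda\sqrt d$, Lemma \ref{error} yields (iii). \qed

\begin{remark}\label{sharp}
The theorem fails for every constant $0\le L<A$. Take $k\ge2$, $d=1$, $w^*=1$,
$\delta=\pi/2$ and $v^t=u^{t+1}$. Choose $\lambda,\beta$ satisfying (c) with
$\beta<A-L$, and let $\eta=1/(\beta+L)>1/A$. For $w<0$ we have
$f'(w)=Aw+\frac{k-1}{k\pi}$, so $f'(w)+\beta(w-S(w))$ vanishes at some $w^-<0$.
If $w^0=r\ge1$, then $w^1=r-\eta A(r-1)-\eta\lambda$. This is positive at $r=1$
and tends to $-\infty$ as $r\to\infty$, so it equals $w^-$ for some $r$. From
that initial point the iteration stays at $w^-$, whose angle is $\pi$.
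\end{remark}

\subsection{Proof of Corollary \ref{cor}}
Inequality \eqref{res} holds with the stated $\rho$. For $\ell_0$, a minimizer
either keeps an entry or sets it to zero, and does the latter only if
$\beta w_i^2/2\le\lambda$. The transformed-$\ell_1$ penalty is
$(1+\frac1a)$-Lipschitz in each entry, so first-order optimality gives
$\beta|w_i-S(\vw)_i|\le(1+\frac1a)\lambda$.

The proof of Lemma \ref{cone} uses nothing about $S$ except \eqref{res}. The
proof of Lemma \ref{descent} uses only the minimality of $\vu^{t+1}$ when
$\vv^t=\vu^{t+1}$. So the Lagrangian is non-increasing, $\vw^t$ is bounded and
$\vd^t\to0$, as before. For all $t\ge1$ and all $\vu$,
\begin{gather*}
\|\vw^{t-1}-\vu^t\|\le\rho,\qquad
\nabla_{\vw}\mL(\vw^{t-1},\vu^t)=-\vd^{t-1}/\eta,\\
\mL(\vw^{t-1},\vu^t)\le\mL(\vw^{t-1},\vu).
\end{gather*}
The first relation bounds $\vu^t$. All three pass to any limit point, since
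$\bar\vw\ne0$ and both penalties are lower semicontinuous. Lemma \ref{error}
then applies with $\gamma\le k\pi\beta\rho$. \qed

\section{Conclusion}
The convergence theorem of Dinh and Xin follows from the concavity of
$f-\frac A2\|\cdot\|^2$, an invariant cone, and a rearrangement of the gradient
formula. These replace the annulus lemma, the planar and three-dimensional
Lipschitz estimates, and the case analysis at the limit in the original proof.
The argument is valid from the first iteration, for initial weights of any
non-zero norm, and for every unit ground truth without an exceptional set.

\end{document}
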